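# Quantized Random Projections at High Similarity: The Optimal Rate for a Fixed b-Bit Quantizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The cosine similarity $\rho$ of two unit vectors can be estimated by maximum likelihood from Gaussian random projections quantized to $b$ bits. Li, Mitzenmacher and Slawski showed that for interval quantizers the inverse Fisher information has order $(1-\rho)^{3/2}$ as $\rho\to1$. We determine how far this rate can be improved when one fixed quantizer, with arbitrary Borel cells, is applied to every projection. For each $b\ge2$ we construct a scalar quantizer whose inverse information is at most an absolute constant times
$$8^{-b}(1-\rho)^2\log^2\frac1{1-\rho}$$
for all $\rho$ sufficiently close to one, depending on $b$. As a bound valid for all $\rho$ near one, this is optimal up to an absolute constant, even among $b$-bit quantizers acting on blocks of projections. With one bit, every power of the logarithm above two is attainable, but two is not.

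## 1 Introduction

Quantized random projections replace a high-dimensional vector by a short list of labels, from which similarities are later estimated. For near-duplicate detection and nearest neighbor search, the relevant similarities are close to one.

Li, Mitzenmacher and Slawski [1] studied the maximum likelihood estimator (MLE) in this setting. Without quantization, its asymptotic variance has order $(1-\rho)^2$. Their Theorem 1 gives order $(1-\rho)^{3/2}$ for every finite bit depth. That theorem concerns interval cells, and the exponent comes from the finitely many thresholds. It leaves open how much of the loss is forced by having only $2^b$ labels.

**Contributions.** We show that for a fixed quantizer with $b\ge2$ bits, the unavoidable loss as $\rho\to1$ is a factor of order $8^{-b}\log^2(1/(1-\rho))$. The lower bound follows from a dimension-free bound on the Fisher–Rao length of the quantized model. The matching quantizer assigns distance scales to pairs of labels in rotation. One bit falls just short of this rate.

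**Related work.** Simpler estimators for interval quantizers are studied in [2, 3]. Periodic quantizers with disconnected cells are developed by Boufounos [4] and by Boufounos, Rane and Mansour [5]. They concentrate accuracy on a chosen range of distances, whereas here one quantizer must serve all small distances.

Hadar, Liu, Polyanskiy and Shayevitz [6] prove a local risk bound of order $(1-\rho)^2/B$ for arbitrary protocols using $B$ bits in total. For a fixed quantizer, Theorem 1 below gives a stronger dependence on $\rho$. Chen, Watanabe and Yu [7] find the optimal one-bit encoders for binary sources at a prescribed correlation.

The proofs borrow several ideas. The Brownian representation of Gaussian noise stability is used as in Eldan [8], and Lemma C.1 adapts the stopping-time proof of Carleson's embedding theorem. Our label design is a weighted version of the induced matchings of Ruzsa and Szemerédi [9]. Its quadratic exponents come from Strassen's degeneration of matrix multiplication to a diagonal tensor [10].

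**Notation.** We write $\Lambda(\rho)=\log(1/(1-\rho))$. A dot denotes $d/d\rho$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 General quantizers and their Fisher information

A quantizer with $M$ labels is a Borel map $Q:\mathbb R^m\to\{0,\dots,M-1\}$. It has $b$ bits if $M=2^b$, and it is *scalar* if $m=1$. Cells of measure zero are discarded.

Taking $m$ Gaussian projections of two unit vectors with inner product $\rho\in[0,1)$ gives jointly Gaussian vectors $Z,Z'\sim N(0,I_m)$ with $\mathbb E[ZZ'^\top]=\rho I_m$. We observe $k$ independent copies of $(Q(Z),Q'(Z'))$. The main case is $Q'=Q$, but the lower bound allows two different quantizers. Put
$$\pi_{rs}(\rho)=\mathbb P_\rho\{Q(Z)=r,\ Q'(Z')=s\},\qquad I(\rho)=\sum_{r,s}\frac{\dot\pi_{rs}(\rho)^2}{\pi_{rs}(\rho)}.$$

Suppose $Q=Q'$ has at least two cells. By the Hermite expansion, each $\pi_{rr}$ is a non-constant power series with nonnegative coefficients, so $\rho\in[0,1]$ is identifiable. Standard theory [11, Chapters 5 and 8] then gives $\sqrt k(\hat\rho_{\rm MLE}-\rho)\Rightarrow N(0,1/I(\rho))$ for $\rho\in(0,1)$, and no regular estimator does better.

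We measure performance at high similarity by
$$\kappa(Q,Q')=\liminf_{\rho\to1}\,(1-\rho)^2\Lambda(\rho)^2I(\rho).$$

**Proposition 1.** *If $M=2$ and $Q=Q'$, then $\int_0^1\sqrt{I(\rho)}\,d\rho\le8$, and hence $\kappa(Q,Q)=0$. For every $\epsilon>0$ there is a scalar one-bit quantizer $Q=Q'$ with $1/I(\rho)=O((1-\rho)^2\Lambda(\rho)^{2+\epsilon})$ as $\rho\to1$.*

With more labels the integral can diverge, but only very slowly.

**Theorem 1.** *Let $Q,Q'$ be quantizers on $\mathbb R^m$ with $M\ge2$ labels each. If $\Lambda(\rho_1)\ge1$, then*
$$\int_0^{\rho_1}\sqrt{I(\rho)}\,d\rho\le C M^{3/2}\log\big(M\Lambda(\rho_1)\big).$$
*In particular, $\kappa(Q,Q')\le CM^3$.*

**Theorem 2.** *For every $M\ge4$ there is a scalar quantizer $Q$ with at most $M$ labels such that $\kappa(Q,Q)\ge cM^3$.*

Thus the supremum of $\kappa(Q,Q)$ over $b$-bit quantizers is zero for $b=1$ and $\Theta(8^b)$ for $b\ge2$. Theorem 1 also has a finite-sample consequence that requires no regularity of the procedure.

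**Corollary 1.** *Let $Q,Q'$ be as in Theorem 1, let $0<\theta\le1$, and define $\rho^+$ by $1-\rho^+=e^{-\theta}(1-\rho)$. There are $\rho$ arbitrarily close to one for which every test of $\rho$ against $\rho^+$ with both error probabilities at most $1/4$ needs*
$$k\ge c\,\theta^{-2}M^{-3}\Lambda(\rho)^2.$$

**The idea of the construction.** At the $j$-th distance scale, we place adjacent intervals labelled $r$ and $s$ at density of order $j^{-2}$. They give $\pi_{rs}$ a derivative of that order with respect to $\Lambda$. Finer scales scatter both labels at density of order $j^{-1}$, but contribute only the product of these densities to $\pi_{rs}$. The information about $\Lambda$ is therefore of order $j^{-4}/j^{-2}=j^{-2}$.

Rotating through about $M^2$ label pairs reduces each fine-scale density by a factor $M^2$, which gains $M^4$. To limit interference, we distribute the pairs over about $M$ regions, which loses a factor $M$.

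## 3 Conclusion

The exponent $3/2$ reflects the shape of the cells. With two bits and arbitrary cells, the unquantized rate can be recovered up to a squared logarithm, and no fixed finite quantizer removes that logarithm.

Theorem 2 is asymptotic. Its cells are not finite unions of intervals, and its bound begins extremely close to $\rho=1$, so we do not claim a practical improvement. The lower bound assumes that the quantizers stay the same across the $k$ observations.

# Proofs

## A Preparations

Let $W$ be standard Brownian motion in $\mathbb R^m$, and let $\mathbb E_t$ denote conditional expectation given its past at time $t$. For the cell $A$ with label $r$, put
$$f_r(t,x)=\mathbb P\{x+\sqrt{1-t}\,G\in A\},\qquad G\sim N(0,I_m).$$
Then $F_r(t)=f_r(t,W_t)$ is a continuous martingale, positive for $t<1$, with $F_r(1)\in\{0,1\}$. The martingales belonging to one quantizer sum to one.

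We have $dF_r=\xi_r\cdot dW$, where $\xi_r(t)=\nabla f_r(t,W_t)$ and
$$\nabla f_r(t,x)=(1-t)^{-1/2}\,\mathbb E\big[G\,1_A(x+\sqrt{1-t}\,G)\big].\tag{1}$$
Write $v_r=|\xi_r|$. Two conditionally independent continuations of $W$ from time $\rho$ have endpoints distributed as $(Z,Z')$. Hence, with $r$ referring to $Q$ and $s$ to $Q'$,
$$\pi_{rs}(\rho)=\mathbb E[F_r(\rho)F_s(\rho)],\qquad \dot\pi_{rs}(\rho)=\mathbb E[\xi_r(\rho)\cdot\xi_s(\rho)].\tag{2}$$

**Lemma A.1.** *For $\rho<1$, $1<q\le2$ and every stopping time $\tau\le1$,*
$$(1-\rho)|\dot\pi_{rs}(\rho)|\le\sqrt3\,\pi_{rs}(\rho)^{3/4},\tag{3}$$
$$\mathbb E_\tau\int_\tau^1F_r^{q-2}v_r^2\,dt\le\frac{2F_r(\tau)}{q(q-1)},\tag{4}$$
$$\int_\rho^1|\dot\pi_{rs}(t)|\,dt\le\sqrt{\pi_{rs}(\rho)}.\tag{5}$$

*Proof.* Hölder's inequality in (1), applied in the direction of the gradient, gives $v_r\le3^{1/4}F_r^{3/4}/\sqrt{1-t}$. Now (3) follows from (2) and Jensen's inequality.

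By Itô's formula, $F_r^q$ has drift $\frac12q(q-1)F_r^{q-2}v_r^2$. Its stochastic integral term is a martingale because $F_r$ is bounded. Since $\mathbb E_\tau F_r(1)^q=F_r(\tau)$, we obtain (4).

Finally, Cauchy–Schwarz and (4) with $q=2$ give
$$\mathbb E\int_\rho^1v_rv_s\,dt\le\mathbb E\sqrt{F_r(\rho)F_s(\rho)}\le\sqrt{\pi_{rs}(\rho)},$$
which implies (5). ∎

## B Proof of Proposition 1

Here $F_0=1-F_1$. By (2), each $\dot\pi_{rs}$ equals $\pm\mathbb Ev_1^2$ with a fixed sign. Therefore
$$\int_0^1\sqrt I\le\sum_{r,s}\int_0^1\frac{|\dot\pi_{rs}|}{\sqrt{\pi_{rs}}}=2\sum_{r,s}\Big|\sqrt{\pi_{rs}(1)}-\sqrt{\pi_{rs}(0)}\Big|\le8.$$
As $d\Lambda=d\rho/(1-\rho)$ and $\int^\infty d\Lambda/\Lambda=\infty$, this forces $\kappa=0$.

For the second claim, implied constants may depend on $\epsilon$. Take consecutive intervals $R_1,R_2,\dots$ of lengths
$$|R_i|=2^{1-i}\lceil2^ii^{-1-\epsilon}\rceil\asymp i^{-1-\epsilon}.$$
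Their union is bounded. On $R_i$, let $Q$ alternate between 1 and 0 on intervals of length $2^{-i}$. Put $Q=0$ elsewhere.

Let $\sigma=\sqrt{1-\rho}$ and choose $j$ with $2^{-j-1}<8\sigma\le2^{-j}$. Different labels require either that $Z$ or $Z'$ lies in $\bigcup_{i>j}R_i$, or that a subdivision point of $R_1,\dots,R_j$ separates them. A given point separates them with probability $O(\sigma)$. Thus
$$\pi_{10}=O\Big(j^{-\epsilon}+\sigma\sum_{i\le j}2^ii^{-1-\epsilon}\Big)=O(j^{-\epsilon}).$$

If $x$ is within $\sigma$ of an interior jump of $R_j$, then $Q$ agrees with the indicator of a half-line on $(x-7\sigma,x+7\sigma)$. By (1),
$$\sigma|\partial_xf_1(\rho,x)|\ge(e^{-1/2}-2e^{-49/2})/\sqrt{2\pi}\ge1/5.$$
The probability that $W_\rho$ is such a point is $\Omega(j^{-1-\epsilon})$. So $\sigma^2|\dot\pi_{10}|=\sigma^2\mathbb Ev_1^2=\Omega(j^{-1-\epsilon})$, and $(1-\rho)^2I=\Omega(j^{-2-\epsilon})$. The claim follows because $j\asymp\Lambda(\rho)$. ∎

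## C Proof of Theorem 1 and Corollary 1

We first bound the total interaction of one label with all labels of the other quantizer. Put $\beta_{rs}=v_rv_s(F_rF_s)^{1/4}$.

**Lemma C.1.** *For every $r$ and $\rho<1$,*
$$\mathbb E_\rho\int_\rho^1\sum_s\beta_{rs}\,dt\le10F_r(\rho).$$
*The same holds with the two quantizers exchanged.*

*Proof.* Let $h=\sum_sv_s^2F_s^{-1/2}$. By (4) with $q=3/2$, we have $\mathbb E_\tau\int_\tau^1h\,dt\le8/3$ for every stopping time $\tau\le 1$. Since $\sum_sF_s=1$, Cauchy–Schwarz gives
$$\sum_s\beta_{rs}\le v_rF_r^{1/4}\sqrt h\le\tfrac12\big(v_r^2F_r^{-3/4}+F_r^{5/4}h\big).$$
By (4) with $q=5/4$, the conditional expected integral of $v_r^2F_r^{-3/4}$ is at most $\frac{32}5F_r(\rho)$.

For the other term, stop when $F_r$ first reaches $[\lambda,1]$ at or after time $\rho$. By Doob's inequality, this happens with conditional probability at most $F_r(\rho)/\lambda$. Hence
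$$\mathbb E_\rho\int_\rho^11\{F_r\ge\lambda\}\,h\,dt\le\frac{8F_r(\rho)}{3\lambda}.$$
Integrating against $\frac54\lambda^{1/4}d\lambda$ on $(0,1)$ gives $\mathbb E_\rho\int_\rho^1F_r^{5/4}h\,dt\le\frac{40}3F_r(\rho)$. Finally, $\frac12(\frac{32}5+\frac{40}3)<10$. ∎

Put $N=\Lambda(\rho_1)$, $n=\lceil\log_2(M^6N^2)\rceil$ and $\varepsilon=4^{-n}$. We use
$$\sqrt I\le\sum_{r,s}|\dot\pi_{rs}|/\sqrt{\pi_{rs}}$$
and split the integral of each summand separately.

**Step 1: Splitting into pieces.** For a pair $(r,s)$, let
$$V(\rho)=\int_\rho^1|\dot\pi_{rs}|\,dt,\qquad t_i=\min\{\rho\in[0,1]:V(\rho)\le2^{-i}\}.$$
By (5), $t_0=0$ and every $t_i<1$. A *piece* is a triple $(r,s,i)$ with $1\le i\le n$ and $t_i>0$. There are at most $M^2n$ pieces.

For a piece, $V(t_i)=2^{-i}$ and $V(t_{i+1})=2^{-i-1}$. Let $\tau$ minimize $\pi_{rs}$ on $[t_{i-1},t_i]$; this time is deterministic. Define
$$\Delta=\int_{t_{i-1}}^{t_i}\frac{|\dot\pi_{rs}|}{\sqrt{\pi_{rs}}}\,dt,\qquad \mu=\int_{t_i}^{t_{i+1}}|\dot\pi_{rs}|\,dt=2^{-i-1},$$
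$$X=\int_{t_i}^{t_{i+1}}\beta_{rs}\,dt,\qquad Y=\mathbb E_\tau X.$$
Then $\Delta\le2\mu/\sqrt{\pi_{rs}(\tau)}$. Also, (5) gives $\pi_{rs}(\tau)\ge V(\tau)^2\ge\varepsilon$.

**Step 2: One piece.** Put $H=\sqrt{(F_r(\tau)+\varepsilon)(F_s(\tau)+\varepsilon)}$, so that $\mathbb EH^2\le\pi_{rs}(\tau)+3\varepsilon\le4\pi_{rs}(\tau)$. Two applications of Cauchy–Schwarz and (4) with $q=3/2$ yield
$$\Big(\mathbb E_\tau\int_{t_i}^{t_{i+1}}v_rv_s\,dt\Big)^2\le Y\,\mathbb E_\tau\int_\tau^1v_rv_s(F_rF_s)^{-1/4}dt\le\tfrac83YH.$$
By (2), it follows that
$$\mu^2\le\tfrac83\big(\mathbb E\sqrt{YH}\big)^2\le\tfrac83\,\mathbb E[H^2]\,\mathbb E[Y/H].$$
The arithmetic–geometric mean inequality applied to $1/H$ now gives
$$\Delta^2\le C\,\mathbb E\Big[\frac Y{F_r(\tau)+\varepsilon}+\frac Y{F_s(\tau)+\varepsilon}\Big].\tag{6}$$

**Step 3: All pieces of one label.** Fix $r$ and list its pieces so that $\tau_1\le\dots\le\tau_K$. Let $S_l=X_l+\dots+X_K$ and $S_{K+1}=0$. The integration intervals appearing in $S_l$ lie in $[\tau_l,1]$, and those with the same $s$ have disjoint interiors. Lemma C.1 therefore gives $\mathbb E_{\tau_l}S_l\le10F_r(\tau_l)$. Using $1-x\le-\log x$,
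$$\frac{Y_l}{10(F_r(\tau_l)+\varepsilon)}\le\frac{Y_l}{\varepsilon+\mathbb E_{\tau_l}S_l}\le\log(\varepsilon+\mathbb E_{\tau_l}S_l)-\log(\varepsilon+\mathbb E_{\tau_l}S_{l+1}).$$
For $l<K$, Jensen's inequality gives
$$\mathbb E\log(\varepsilon+\mathbb E_{\tau_l}S_{l+1})\ge\mathbb E\log(\varepsilon+\mathbb E_{\tau_{l+1}}S_{l+1}).$$
The expectations thus telescope:
$$\sum_l\mathbb E\frac{Y_l}{F_r(\tau_l)+\varepsilon}\le10\log(1+10/\varepsilon)\le Cn.$$
The same holds for each label $s$. Summing (6) over all pieces gives $\sum\Delta^2\le CMn$. By Cauchy–Schwarz,
$$\sum\Delta\le\sqrt{M^2n\cdot CMn}\le CM^{3/2}n.\tag{7}$$

**Step 4: The remainder.** It remains to treat $[t_n,\rho_1]$ for pairs with $t_n<\rho_1$. Let $y=(1-\rho)|\dot\pi_{rs}|$. By (3), $y/\sqrt{\pi_{rs}}\le2y^{1/3}$. Hölder's inequality gives
$$\int_{t_n}^{\rho_1}\frac{|\dot\pi_{rs}|}{\sqrt{\pi_{rs}}}\,d\rho\le2\int_{t_n}^{\rho_1}y^{1/3}\,d\Lambda(\rho)\le2N^{2/3}V(t_n)^{1/3}\le2M^{-2}.$$
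These terms sum to at most 2. Together with (7) and $n\le C\log(MN)$, this proves the integral bound.

If $(1-\rho)\Lambda\sqrt I\ge a$ for all $\rho$ near one, the integral is at least $a\log N-O(1)$. Letting $N\to\infty$ gives $a\le CM^{3/2}$, and so $\kappa\le CM^3$. ∎

**Proof of Corollary 1.** Let $D(u)$ be the integral of $\sqrt I$ over $\{\rho:u\le\Lambda(\rho)\le u+\theta\}$. By Fubini's theorem and Theorem 1,
$$\int_0^ND(u)\,du\le C\theta M^{3/2}\log(M(N+1)).$$
Hence $D(u)\le2C\theta M^{3/2}/u$ for arbitrarily large $u$. For $\Lambda(\rho)=u$, we have $\|\sqrt{\pi(\rho)}-\sqrt{\pi(\rho^+)}\|_2\le D(u)/2$. Squared Hellinger distance is subadditive over products, so the laws of $k$ observations are within total variation distance $\sqrt k\,D(u)/2$. The test requires distance at least $1/2$, and thus $k\ge D(u)^{-2}$. ∎

## D Proof of Theorem 2

Let $\omega\ge4$ be a power of two. It will be fixed as an absolute constant at the end. Until then, $c$ and $C$ do not depend on $\omega$, while $O(\cdot)$ and $o(\cdot)$ may depend on $M$ and $\omega$.

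### D.1 The labels

**Lemma D.1.** *There is a simple graph on $\{1,\dots,M-1\}$ with $\nu\ge3$ edges, partitioned into $T$ matchings, with $\nu^2/T\ge M^3/54$. Its edges have weights $K_e=\omega^{\nu a_e}$, with integers $a_e\ge1$, such that for every edge $e=\{r,s\}$,*
$$\sum_{\gamma=1}^TK_{r,\gamma}K_{s,\gamma}\le2K_e^2.\tag{8}$$
*Here $K_{r,\gamma}$ is the weight of the edge at $r$ in matching $\gamma$, or zero if there is none.*

*Proof.* For $M=4$, use a triangle with one edge per matching and $a_e=1$.

For $M\ge5$, let $n=\lfloor(M-1)/2\rfloor\ge M/3$ and take the complete bipartite graph with edges $(x,y)\in\{1,\dots,n\}^2$. Group the edges into matchings by the value of $x-y$, and put
$$a_{(x,y)}=4n^2+1-(x+y)^2.$$
Then $\nu=n^2$ and $T=2n-1$. In the matching with difference $x-y+d$, the edges at the endpoints of $(x,y)$ are $(x,y-d)$ and $(x+d,y)$, when these exist. Their exponents sum to $2a_{(x,y)}-2d^2$. Since $\sum_{d\in\mathbb Z}\omega^{-2\nu d^2}\le2$, we get (8). ∎

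Note that $K_e\ge4^\nu\ge\nu^2$. Orient each edge arbitrarily.

### D.2 The quantizer

Let $w$ be the power of two in $(1/(2T),1/T]$. Matching $\gamma$ receives the *region* $[(\gamma-1)w,\gamma w)\subseteq[0,1)$. Let $e(1),e(2),\dots$ run through the edges with period $\nu$. For each *level* $i$, put
$$\ell_i=\omega^{-i},\qquad\eta_i=K_{e(i)}2^{-\lfloor2\log_2i\rfloor},\qquad L_i=\ell_i/\eta_i.$$
All three are powers of two, and $K_{e(i)}i^{-2}\le\eta_i<2K_{e(i)}i^{-2}$.

We use only levels $i\ge i_0$, with $i_0$ so large that $\sum_{i\ge i_0}\eta_i\le1/4$, that $2L_i\le w$, and that the $L_i$ are distinct. To see that the last requirement can be met, note that
$$-\log_2L_i=(i+\nu a_{e(i)})\log_2\omega-\lfloor2\log_2i\rfloor.$$
If $L_i=L_{i'}$, then $|i-i'|=O(1)$. For large $i_0$, the two floors therefore differ by at most one. Their difference is also a multiple of $\log_2\omega\ge2$, so it is zero. Then $i\equiv i'\pmod\nu$, which gives $e(i)=e(i')$ and hence $i=i'$.

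A *dipole* of level $i$ is an interval $[z-\ell_i,z+\ell_i)$, where $z$ is an odd multiple of $L_i$ in the region of $e(i)$. Let $A_i$ be the union of the left halves of these dipoles, $B_i$ the union of the right halves, and $U_i=A_i\cup B_i$. Within its region, $U_i$ has period $2L_i$ and density $\eta_i$.

**Definition of $Q$.** If $x$ lies in no $U_i$, set $Q(x)=0$. Otherwise take the smallest $i$ with $x\in U_i$ and write $e(i)=(r,s)$. Set $Q(x)=r$ if $x\in A_i$, and $Q(x)=s$ if $x\in B_i$.

### D.3 Interaction between levels

Let $\sigma=\sqrt{1-\rho}$. The density of $(Z,Z')$ is
$$\varphi(x,y)=\frac1{2\pi\sigma\sqrt{1+\rho}}\exp\Big(-\frac{(x-y)^2}{4\sigma^2}-\frac{(x+y)^2}{4(1+\rho)}\Big).$$
Put $\psi=\sigma^2\partial_\rho\varphi$ and $g(x,y)=\sigma^{-1}e^{-|x-y|/\sigma}$. Direct differentiation gives
$$\psi=\sigma^2\partial_x\partial_y\varphi,\qquad\varphi+|\psi|+\sigma|\nabla\psi|\le Cg\quad\text{on }[0,1]^2.\tag{9}$$
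The first formula is Plackett's identity [12]. For a kernel $\chi$, write $\chi[A,B]=\int_{A\times B}\chi$.

**Lemma D.2.** *For distinct levels $i,i'$ in the same region,*
$$g[U_i,U_{i'}]\le Cw\eta_i\eta_{i'}.\tag{10}$$
*Pairs of points in different dipoles of level $i$ have $g$-mass at most $Cw\eta_i^2$, and*
$$g[A_i,B_i]\le Cw\eta_i\big(\eta_i+\min\{\sigma/\ell_i,\ \ell_i/\sigma\}\big).\tag{11}$$

*Proof.* Fix $x$ and put $u=L_i/\sigma$. The integral of $g(x,\cdot)$ over the level-$i$ dipoles at distance at least $L_i/2$ from $x$ is at most
$$\frac{4\ell_i}\sigma\sum_{d\ge0}e^{-(1/2+2d)u}=4\eta_i\frac{ue^{-u/2}}{1-e^{-2u}}\le C\eta_i.\tag{12}$$
As $|U_i|=w\eta_i$, this proves the claim about different dipoles.

The two halves of one dipole contribute $\sigma(1-e^{-\ell_i/\sigma})^2\le\min\{\sigma,\ell_i^2/\sigma\}$. There are $w\eta_i/(2\ell_i)$ dipoles, so (11) follows.

For (10), assume by symmetry that $L_{i'}<L_i$. The centres of level $i$ are then even multiples of $L_{i'}$. There are two cases.

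- If $\ell_i\le L_{i'}/4$, the sets $U_i$ and $U_{i'}$ are at distance at least $L_{i'}/2$. Apply (12) at level $i'$.
- If $\ell_i>L_{i'}/4$, every interval of length $2\ell_i$ meets $U_{i'}$ in measure at most $(2\ell_i+2L_{i'})\eta_{i'}\le10\ell_i\eta_{i'}$. Hence $|U_i\cap(U_{i'}+t)|\le5w\eta_i\eta_{i'}$ for all $t$. Integrate against $\sigma^{-1}e^{-|t|/\sigma}dt$. ∎

### D.4 Reduction to two terms

For $\rho$ near one, define $j$ by
$$\ell_{j+1}<4\sigma\le\ell_j,$$
and write $e=e(j)=(r,s)$. We will use only the $(r,s)$ term of $I(\rho)$. All estimates below are for large $j$, uniformly over this range of $\sigma$.

Put $h=\lceil j^{1/4}\rceil$. Call level $i$ *coarse* if $i\le j-h$, *middle* if $j-h<i\le j+h$, and *fine* otherwise.

Divide $[0,1)$ into *tiles* of length $\ell_{j-h}$. Every region and every coarse $A_i$ or $B_i$ is a union of tiles. A tile is *free* if it lies in a region and meets no coarse $U_i$. Free tiles fill at least $3/4$ of each region, and $Q$ is constant on every other tile.

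Pairs of points in different tiles have $g$-mass $O(\sigma/\ell_{j-h})=O(\omega^{-h})$. Since $r,s$ are distinct and nonzero, every remaining pair with labels $(r,s)$ lies in a single free tile.

Call a pair $(x,y)$ in one free tile *exceptional* if $x\in U_i$ and $y\in U_{i'}$ for distinct levels, at least one of which is middle. Neither level can be coarse. By (10), exceptional pairs have $g$-mass
$$O\Big(\sum_{i\text{ middle}}\eta_i\sum_{i'>j-h}\eta_{i'}\Big)=O(hj^{-3}).$$

Let $S_r$ be the set that would receive label $r$ if only the fine levels were used. Every non-exceptional pair in a free tile satisfies
$$1\{Q(x)=r,\,Q(y)=s\}=\sum_{\substack{i\text{ middle}\\e(i)=e}}1_{A_i}(x)1_{B_i}(y)+1_{S_r}(x)1_{S_s}(y).$$
Indeed, both sides vanish if either point lies in no $U_i$. Otherwise, either both points lie only in fine levels, or both lie in the same middle level and in no other. The identity holds in each case.

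On exceptional pairs the two sides differ by $O(h)$. Since $h^2j^{-3}+\omega^{-h}=o(j^{-2})$, (9) gives, for $\chi\in\{\varphi,\psi\}$,
$$\chi[Q^{-1}(r),Q^{-1}(s)]=\operatorname{Mid}(\chi)+\operatorname{Fine}(\chi)+o(j^{-2}),\tag{13}$$
where
$$\operatorname{Mid}(\chi)=\sum_{J\text{ free}}\ \sum_{\substack{i\text{ middle}\\e(i)=e}}\chi[A_i\cap J,B_i\cap J],\qquad\operatorname{Fine}(\chi)=\sum_{J\text{ free}}\chi[S_r\cap J,S_s\cap J].$$
The left side of (13) is $\pi_{rs}$ for $\chi=\varphi$, and $\sigma^2\dot\pi_{rs}$ for $\chi=\psi$.

### D.5 The cell probability

Every level in $\operatorname{Mid}$ has $\eta_i\le3K_e/j^2$. Summing the geometric terms in (11),
$$\operatorname{Mid}(\varphi)\le CwK_e/j^2+o(j^{-2}).$$

In region $\gamma$, the fine levels carrying label $r$, if any, form a progression of step $\nu$. For $j\ge\nu$, their densities sum to at most $4K_{r,\gamma}/(\nu j)$, and likewise for $s$. By (10) and (8), pairs of distinct fine levels contribute at most
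$$\frac{Cw}{\nu^2j^2}\sum_\gamma K_{r,\gamma}K_{s,\gamma}\le\frac{CwK_e^2}{\nu^2j^2}$$
to $\operatorname{Fine}(\varphi)$. By (11), pairs labelled by the same fine level contribute
$$O\Big(\sum_{i>j+h}\eta_i(\eta_i+\ell_i/\sigma)\Big)=o(j^{-2}).$$
As $K_e\ge\nu^2$, we conclude that
$$\pi_{rs}(\rho)\le\frac{CwK_e^2}{\nu^2j^2}.\tag{14}$$

### D.6 Its derivative

**Fine levels.** Let $p=2\max_{i>j+h}L_i$. Since $L_i\le i^2\omega^{-i}$, we have $p=O(j^2\omega^{-h}\sigma)$. In particular, $p\le\sigma$ and $p$ divides the tile length.

Within a region, $S_r$ and $S_s$ are $p$-periodic, say with densities $d_r$ and $d_s$. Cut $J\times J$ into squares of side $p$. By (9), the oscillation of $\psi$ on a square is at most $Cp/\sigma$ times the minimum of $g$ there. Hence
$$\psi[S_r\cap J,S_s\cap J]=d_rd_s\,\psi[J,J]+O(|J|p/\sigma).$$
Plackett's identity gives $|\psi[J,J]|\le C\sigma$. Summing over tiles,
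$$\operatorname{Fine}(\psi)=O(\sigma/\ell_{j-h}+p/\sigma)=o(j^{-2}).$$

**Level $j$.** Write $\ell=\ell_j$. By Plackett's identity, the two halves of a dipole centred at $z$ contribute
$$\sigma^2\{\varphi(z,z+\ell)+\varphi(z-\ell,z)-\varphi(z-\ell,z+\ell)-\varphi(z,z)\}.$$
Because $\ell\ge4\sigma$, each of the first two terms is at most $e^{-3}\varphi(z,z)$. Also $\varphi(z,z)\ge c/\sigma$. So the contribution is at most $-c\sigma$.

For large $j$, the period $2L_j\le2j^2\ell_j$ divides the tile length. The free tiles therefore contain at least $\frac34w\eta_j/(2\ell_j)$ whole dipoles of level $j$, and no partial ones. Pairs in different dipoles contribute $O(j^{-4})$ by Lemma D.2. Since $\sigma/\ell_j>1/(4\omega)$, the contribution of level $j$ to $\operatorname{Mid}(\psi)$ is at most
$$-\frac{cwK_e}{\omega j^2}+o(j^{-2}).$$

**Other middle levels.** The other levels with $e(i)=e$ satisfy $|i-j|\ge\nu\ge3$. For $i\le j-3$ we have $\sigma/\ell_i\le\omega^{i-j}$, and for $i\ge j+3$ we have $\ell_i/\sigma\le4\omega^{j+1-i}$. By (9) and (11), their total contribution has absolute value at most
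$$\frac{CwK_e}{\omega^2j^2}+o(j^{-2}).$$

The constants in the last two displays depend on neither $\omega$ nor $M$. Fix $\omega$ as an absolute constant with $C/\omega\le c/2$. Then (13) gives
$$(1-\rho)|\dot\pi_{rs}(\rho)|\ge cwK_e/j^2.\tag{15}$$

Finally, $\Lambda(\rho)=2\log(1/\sigma)\ge j$. Combining (14) and (15), for all $\rho$ sufficiently close to one,
$$(1-\rho)^2\Lambda(\rho)^2I(\rho)\ge j^2\,\frac{\{(1-\rho)\dot\pi_{rs}\}^2}{\pi_{rs}}\ge cw\nu^2\ge\frac{c\nu^2}{2T}.$$
By Lemma D.1, the right side is at least $cM^3$. ∎
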